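# Almost Linearly Many Weak Labels Suffice for Softmax Regression with Unbounded Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study class-probability estimation from weak labels produced by a known label transition matrix. The backward-corrected cross entropy is convex but can be unbounded from below, and a convex repair that bounds it generally has to abandon the softmax link. We show that the softmax model can nevertheless be learned efficiently. For any number of classes and any left-invertible transition matrix, we give a polynomial-time learner whose true-label cross entropy is within $\varepsilon$ of that of the best linear softmax model. It needs no bound on the weights, no margin, and no assumption that the model is correct. Its sample size is almost linear in the number of bits of one instance. In particular, multiclass linear classifiers on $\{0,1\}^d$ can be learned to any fixed accuracy, under every distribution, from $d^{1+o(1)}$ noisy or complementary labels. The exponent is optimal, and left-invertibility is necessary for the cross-entropy guarantee.

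## 1 Introduction

Exact class labels are expensive, so learners often receive cheaper substitutes. Examples are noisy labels (Natarajan et al., 2013), candidate sets (Cour et al., 2011), and complementary labels, which name one wrong class (Ishida et al., 2017). Each can be described by a transition matrix from true labels to weak labels (van Rooyen & Williamson, 2018).

The usual approach is to correct the loss (Patrini et al., 2017). Forward correction is generally nonconvex in the logits. Backward correction keeps the cross entropy convex, but the empirical risk can diverge to negative infinity (Kiryo et al., 2017). Yoshida et al. (2021) used a dual representation of proper losses to construct weak-label losses that are convex, proper, and lower-bounded. Their construction changes the link function, so it does not guarantee the performance of the best softmax model. Long & Servedio (2010) showed that convex potentials can fail under label noise even on separable data.

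This leaves open whether weak labels can replace true labels for the softmax model at a comparable cost. Standard bounds for corrected losses grow polynomially with the norm of the weights, and the near-optimal results for noisy halfspaces assume a margin (Diakonikolas & Zarifis, 2024). Without a margin, separable data can be handled by noise-tolerant linear programming (Blum et al., 1998; Kearns, 1998; Dunagan & Vempala, 2004b; Diakonikolas et al., 2021). The sample bounds we know of for these methods are at least quadratic in the dimension. Recent multiclass results assume Gaussian instances (Diakonikolas et al., 2026) or prove hardness for singular transition matrices (Diakonikolas et al., 2025).

With *true* labels, Foster et al. (2018) obtained logarithmic dependence on the norm. Qian et al. (2024) removed it for two classes, with a method that takes exponential time in the worst case.

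**Our contributions.** We give a polynomial-time learner with almost linear sample size that competes with all linear softmax models, for every left-invertible transition matrix (Theorem 3). The proof has three parts.

1. A dual certificate reduces optimality against unbounded weights to uniform bounds on a few iterated projections.
2. If many instances must be deleted before these bounds hold, the deletion sequence yields a direction that improves the predictions.
3. A hierarchy of logarithmically many noisy copies of the labels supports all the deletions, although these are chosen adaptively and can be very numerous.

## 2 Formulation

### 2.1 Notations

The classes are $1,\dots,K$, with $K\ge2$. Standard basis vectors are written $e_k$, and $H$ is the Shannon entropy. A *table* is an $n\times K$ real matrix. Vectors and tables carry the Euclidean norm, and operators the operator norm. Products of vectors are entrywise, and a vector inside a matrix product stands for its diagonal matrix.

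### 2.2 Weak Labels

A pair $(x,z)$ is drawn from an unknown distribution. The learner sees $x$ and a weak label $y$, drawn from a finite set with probability $T_{yz}$. The known matrix $T$ is *reconstructible* if $RT=I$ for some $R$. In that case $R$ can be chosen with all column sums equal to one (van Rooyen & Williamson, 2018; Yoshida et al., 2021). We fix such an $R$ and put
$$\rho=\max_y\sum_z|R_{zy}|\ge1 .$$

**Example 1 (Complementary labels).** For $T=(\mathbf 1\mathbf 1^{\mathsf T}-I)/(K-1)$, we have $R=\mathbf 1\mathbf 1^{\mathsf T}-(K-1)I$ and $\rho=2K-3$.

### 2.3 Softmax Regression from Weak Labels

The cross entropy has the dual representation
$$\ell(v,z)=F(v)-v_z,\qquad F(v)=\log\sum_k e^{v_k}.$$
Under label noise, no convex lower-bounded loss can keep its link.

**Proposition 2.** *Suppose that all entries of $T$ are positive. Let $\ell_{\rm W}(v,y)$ be finite, convex in $v\in\mathbf 1^\perp$, and bounded from below. Then, for some positive probability vector $p$, the logit vector of $p$ is not the unique minimizer of $\mathbb E_{y\sim Tp}\,\ell_{\rm W}(v,y)$.*

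This and all other omitted proofs are in Appendix B.

We take instances to be vectors in $\mathbb Z^d$ with entries of absolute value at most $2^b$, where $b\ge1$. Because the weights are unrestricted, this covers fixed-point features of any scale.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for all $\alpha,\varepsilon\in(0,1)$, with $C_\alpha$ depending only on $\alpha$. Let $T$ be reconstructible, and let*
$$n\ \ge\ C_\alpha\,(db)^{1+\alpha}\,(K\rho/\varepsilon)^{C/\alpha}.$$
*Given $n$ independent weakly labeled examples and a test instance $x$, a randomized algorithm computes a probability vector $\hat q(x)$ in time polynomial in $n$. For every distribution of $(x,z)$,*
$$\mathbb E\big[-\log\hat q(x)_z\big]\ \le\ \inf_{W\in\mathbb R^{K\times d}}\mathbb E\,\ell(Wx,z)+\varepsilon. \tag{1}$$

The expectation on the left includes the sample and the algorithm's randomness. The predictor need not itself be a linear model. Running time counts arithmetic operations, evaluations of elementary functions and matrix exponentials, and uniform and Gaussian draws. The instances enter only through orthogonal projections, which can be computed exactly in rational arithmetic.

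**Corollary 4.** *The learner of Theorem 3 has the following properties.*

1. *If the true posterior is a linear softmax model, the expected Kullback–Leibler divergence from it to $\hat q(x)$ is at most $\varepsilon$.*
2. *If $z$ is almost surely the unique maximizer of $(W^*x)_k$ for some $W^*$, the expected classification error is at most $\varepsilon/\log2$.*
3. *For real instances in $[-1,1]^d$, rounding to $b=O(\log(dB/\varepsilon))$ bits gives excess risk at most $2\varepsilon$ against all $W$ with entries bounded by $B\ge2$.*

Reconstructibility is necessary for (1). Without it, two distinct positive vectors $p,p'$ satisfy $Tp=Tp'$, and for constant $x$ they give indistinguishable softmax models. Order $d$ examples are also necessary, as one sees by labeling $e_1,\dots,e_d$ at random.

### 2.4 Reduction to Gaussian Noise

We first put the label noise into a standard form. Similar conversions appear in Ma & Wu (2015) and Brennan et al. (2018).

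**Lemma 5.** *Let $\sigma_0\ge 100\rho\sqrt{\log(2K\rho)}$.*

1. *A weak label of class $z$ can be efficiently converted into a vector whose law is within total variation $O(K\rho\, e^{-\sigma_0^2/(128\rho^2)})$ of $\mathcal N(e_z,\sigma_0^2I)$.*
2. *If $\sum_j\sigma_j^{-2}=\sigma_0^{-2}$, one draw from $\mathcal N(e_z,\sigma_0^2I)$ can be converted into independent draws from the laws $\mathcal N(e_z,\sigma_j^2I)$.*

*Neither conversion uses $z$.*

Until the end of Section 5, the pairs $(x_1,z_1),\dots,(x_n,z_n)$ are fixed. We observe the $x_i$ and independent vectors with laws $\mathcal N(e_{z_i},\sigma_0^2I)$. Put
$$\mathrm{OPT}=\inf_W\sum_i\ell(Wx_i,z_i).$$

## 3 Dual Certificates of Optimality

This section gives a condition under which a table $q$ of predicted probabilities is nearly as good as every linear model. Define
$$\nu=\Big(\frac{\varepsilon}{30K^3}\Big)^2,\qquad \Delta_i=e_{z_i}-q_i,\qquad \tilde q_{ik}=(1-\nu)q_{ik}+\frac\nu K .$$
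For classes $k<l$, let $A=\{i:q_{ik},q_{il}\ge\nu\}$. For $i\in A$, put
$$r_i=q_{il}\Delta_{ik}-q_{ik}\Delta_{il},\qquad w_i=-\frac{\Delta_{ik}+\Delta_{il}}{q_{ik}+q_{il}}, \tag{2}$$
and put $r_i=w_i=0$ elsewhere. Then $|r_i|\le1$ and $|w_i|\le1/\nu$. For fixed $q$, both vectors are known row-wise linear functions of $\Delta$, with operator norm at most $1/\nu$.

**Definition 6.** The pair $(k,l)$ is *certified* if there are $U\subset A$ and $a\in[-\nu^3,\nu^3]^U$ such that $|A\setminus U|\le\nu n$ and
$$\sum_{i\in U}\big(r_i-(1-w_i)a_i\big)x_i=0. \tag{3}$$

The equality must be exact, because an unbounded $W$ can amplify any error.

**Lemma 7.** *Let $c_{ik}=-\log\tilde q_{ik}+\mathbb 1[q_{ik}<\nu]\log K$. Then*
$$-\sum_i\log\tilde q_{i,z_i}-\mathrm{OPT}\ \le\ \langle\Delta,c\rangle+\frac{\varepsilon n}6+n\log K\cdot\#\{\text{uncertified pairs}\}.$$

Let $P_U$ be the orthogonal projection of $\mathbb R^n$ onto the vectors $(\mathbb 1[i\in U]\langle\beta,x_i\rangle)_i$ with $\beta\in\mathbb R^d$. Equation (3) can be solved by a Neumann series.

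**Lemma 8.** *Let $U\subset A$, $P=P_U$, and $h\ge1$. Suppose that*
$$\|PwP\|\le\frac{\nu^3n^{-1/h}}4,\qquad \|(Pw)^tPr\|_\infty\le\frac{\nu^3}{2h+2}\quad(0\le t\le h). \tag{4}$$
*Then (3) has a solution $a\in[-\nu^3,\nu^3]^U$.*

For two classes, $w=0$ and only $Pr$ matters. With more classes, the learner does not know which instances belong to class $k$ or $l$ at all. The iterated projections account for this.

## 4 Projections along a Deletion Sequence

The learner will delete indices until (4) holds. Here we show that the projections vary in a controlled way, whatever the order of deletion.

Fix $\kappa\in(0,1)$. To *trim* $U$ is to delete indices with $(P_U)_{ii}>\kappa$ one at a time, recomputing $P_U$, until none remain. The next lemma adapts the determinant argument for outlier removal (Blum et al., 1998; Dunagan & Vempala, 2004a).

**Lemma 9.** *In any succession of deletions and trimmings, the trimmings remove at most $d+\kappa^{-1}d\log(nd4^b)$ indices.*

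Fix trimmed sets $U_0\supset\dots\supset U_{s_*}$ with $s_*\le n$, and let $L=\lceil\log_2n\rceil+2$. A *path* $\phi$ consists of vectors $\phi_s\in\mathbb R^{U_s}$. For $s\ge1$, let $s^-$ be $s$ with its lowest binary digit 1 changed to 0. Define
$$|\phi|_i^2=\phi_0(i)^2+\sum_{s\ge1:\ i\in U_s}\big(\phi_s(i)-\phi_{s^-}(i)\big)^2,\qquad \|\phi\|^2=\sum_{i\in U_0}|\phi|_i^2 .$$
This makes the paths a Hilbert space. A vector $v$ multiplies a path at every time, so $|v\phi|_i=|v_i||\phi|_i$. Define also $(\mathcal P\phi)_s=P_{U_s}\phi_s$.

**Lemma 10.** *Every path satisfies:*

1. $|\phi_s(i)|\le\sqrt L\,|\phi|_i$;
2. $\|\mathcal P\phi\|\le2L\|\phi\|$;
3. $|\mathcal P\phi|_i\le2L\sqrt\kappa\,\|\phi\|$;
4. $\|\mathcal P\phi\|\le3L\sqrt\kappa\,\|\phi\|$ *if $\phi$ is supported on one index.*

The proof combines the orthogonality of recursive residuals (Brown et al., 1975) with the dyadic decomposition of Rademacher and Menshov.

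We also need a clipping map $\mathcal C$. At index $i$, it multiplies the increment at time $s$ by $\min\{1,(2-\varrho)_+\}$, where $\varrho$ is $|\phi|_i$ computed from the times up to $s$. The increment at time 0 is $\phi_0(i)$. Then
$$|\mathcal C\phi|_i\le2,\qquad|\mathcal C\phi-\mathcal C\phi'|_i\le3|\phi-\phi'|_i, \tag{5}$$
and $\mathcal C$ leaves index $i$ unchanged if $|\phi|_i\le1$. For the second inequality, differentiate along a segment. The cutoff is 1-Lipschitz, and it varies only on increments whose total norm is at most 2.

## 5 Learning Algorithm

### 5.1 Parameters

Fix an integer $h\ge1$, and put $\Theta=(hK\rho L/\varepsilon)^h\,n^{1/h}$. We choose large absolute integers $C_0,C_1,C_2$, in this order, and assume that
$$n\ge db\,\Theta^{C_2}. \tag{6}$$
The parameters are
$$M=C_0L,\qquad\theta=\frac{\nu^3n^{-1/h}}{8hLM},\qquad\lambda=\frac{C_0L}\theta,\qquad\kappa=\Theta^{-C_1},$$
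$$\Gamma=\frac{64\log K}{\nu\theta^2},\quad G=\frac{41\Gamma K^2hL^2}{\nu^2},\quad\eta=\frac{\varepsilon}{3G^2},\quad J=\Big\lceil\frac{6\log K}{\eta\varepsilon}\Big\rceil,\quad S=J\binom K2,$$
$$\sigma_0=\frac{C_0\rho L}\nu,\quad\sigma=\sigma_0\sqrt{2M(h+1)},\quad\sigma'=\sigma_0\sqrt{2S(h+1)},\quad\Lambda=\frac{C_0L\sigma}\nu .$$

The notation $O^*(\cdot)$ hides a factor $\Theta^C$, with $C$ independent of $C_1$ and $C_2$. Every parameter except $\kappa$ is $O^*(1)$, as is its inverse. Moreover, $(6\Lambda L)^{h+1}=O^*(1)$, because $\Lambda$ contains no power of $n^{1/h}$.

By choosing $C_1$, we make every $O^*(\sqrt\kappa)$ term as small as required. By choosing $C_2$, we make every $O^*(1)$ quantity below at most $n$, and the bound in Lemma 9 at most $\nu n/2$.

A quantity is *negligible*, written $\mathrm{negl}$, if it is at most $n^{-c}$, where $c$ can be made arbitrarily large by these choices. It remains negligible after multiplication by a fixed power of $n$.

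### 5.2 Batches and Scores

A *batch* consists of $h+1$ independent tables $Y_0,\dots,Y_h$, with Gaussian rows of mean $e_{z_i}$. Lemma 5 supplies $M$ *main* batches $Y^1,\dots,Y^M$ with noise level $\sigma$, and $S$ *auxiliary* batches with noise level $\sigma'$. All are independent.

Fix $q$, a pair of classes, and a deletion sequence. Replace $\Delta$ by $Y_0-q$ in the formula for $r$ to obtain $v_0$. For $t\ge1$, replace $\Delta$ by $Y_t-q$ in the formula for $w$ to obtain $v_t$. Thus
$$v_t=v_t^\circ+\xi_t,\qquad(v_0^\circ,\dots,v_h^\circ)=(r,w,\dots,w),$$
where the noise coordinates are independent centered Gaussians. Define the *chain*
$$\psi^0\equiv1,\qquad\phi^t=\mathcal P(v_t\psi^t),\qquad\psi^{t+1}=\mathcal C\phi^t,$$
and the *scores*
$$N_i=\Big(\sum_{t=0}^h|\phi^t|_i^2\Big)^{1/2}.$$
For main batches, we truncate the entries of each $v_t$ to $[-\Lambda,\Lambda]$ before computing the chain. Let $N^\circ$ be the scores of the noiseless input $v^\circ$.

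Apart from clipping, $\phi_s^t$ estimates $(P_{U_s}w)^tP_{U_s}r$ with independent factors, as in Agarwal et al. (2017). All operations are causal in $s$, so the score of an index does not change after its deletion.

**Lemma 11.** *For any two values $Y,Y'$ of a main batch,*
$$\|N(Y)-N(Y')\|\le O^*(1)\|Y-Y'\|,\qquad|N_i(Y)-N_i(Y')|\le O^*(\sqrt\kappa)\|Y-Y'\| .$$
*For a batch of either kind that is independent of $q$ and the deletion sequence,*
$$\mathbb E\|\mathcal P(\xi_t\psi^t)\|^2=O^*(\kappa n),\qquad\mathbb E\|N-N^\circ\|^2=O^*(\kappa n).$$

### 5.3 Procedure

The outer loop follows the boosting scheme of multicalibration and omniprediction (Hébert-Johnson et al., 2018; Gopalan et al., 2022). Deletions are drawn by the exponential mechanism (McSherry & Talwar, 2007), partly with the matrix-exponential scores of Dong et al. (2019).

**Algorithm 1.** Start with the logit table $f=0$. In each of $J$ rounds:

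1. Set $q_i=\operatorname{softmax}(f_i)$, and compute $\tilde q$ and $c$.
2. For every pair $k<l$, perform a sweep to obtain a table $g^{kl}$.
3. Set $f\leftarrow f+\eta g$, where $g=c+\Gamma\sum_{k<l}g^{kl}$.

Return $\tilde q$ from a uniformly random round.

**Sweep.** Obtain $U_0$ by trimming $A$. At time $s$, put $P=P_{U_s}$. Let $N^m$ be the scores of $Y^m$ on $U_0,\dots,U_s$, and let $\tilde w^m$ be its untruncated vector $v_1$. Draw an action with probability proportional to the following weights, where $1\le m\le M$ and $i\in U_s$.

| Action | Weight |
|---|---|
| stop | $1$ |
| $(m,i,0)$ | $e^{-\lambda m\theta}\exp(\lambda N_i^m)$ |
| $(m,i,\varsigma)$, $\varsigma=\pm1$ | $e^{-\lambda m\theta}\big(P\exp(\varsigma\lambda P\tilde w^mP)P\big)_{ii}$ |

An action $(m,i,\varsigma)$ is a *deletion at level $m$*. After it, obtain $U_{s+1}$ by trimming $U_s\setminus\{i\}$, and record $\chi_i^m=\varsigma$. Unrecorded entries of $\chi^m$ are zero.

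After stopping, compute the chain of an unused auxiliary batch on the completed sequence. Let $\mathcal B_t$ be the linear map $v\mapsto\mathcal P(v\psi^t)$, and put $u_t=\mathcal B_t^*\phi^t$. Return the table $g^{kl}$ for which
$$\langle\Delta,g^{kl}\rangle=\langle r,u_0\rangle+\langle w,u_1+\dots+u_h+\chi^1\rangle \tag{7}$$
holds identically in $\Delta$. By (2), this table can be computed without the true labels.

### 5.4 Reuse of the Weak Labels

The same main batches serve every sweep, so the deletions depend on their noise. We control this dependence through mutual information, following Russo & Zou (2016). Higher levels act as holdout sets for lower ones, in the spirit of Dwork et al. (2015).

Let $\tau$ consist of all actions and all auxiliary batches. It determines every table $q$, deletion sequence, and update. Let $D_m$ be the expected total number of deletions at level $m$.

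**Lemma 12.** *We have $I(Y^m;\tau)\le O^*(\kappa)D_m$. Moreover, there is a batch $\hat Y^m$, distributed as $Y^m$ and independent of $\tau$, such that*
$$\mathbb E\|Y^m-\hat Y^m\|^2\le O^*(\kappa)D_m .$$

Level $m$ is unlikely to act unless it disagrees with level $m-1$. Lemma 12 bounds the number of such disagreements by a small fraction of the deletions at these two levels.

**Proposition 13.** *For $m\ge2$, we have $D_m\le\frac12D_{m-1}+\mathrm{negl}$.*

The last batch is therefore almost independent of the entire run, and it validates every decision to stop.

**Proposition 14.** *The expected number of sweeps whose pair is uncertified is at most $4D_1/(\nu n)+\mathrm{negl}$.*

On the other hand, many deletions imply progress.

**Proposition 15.** *In each round, $\mathbb E\|g\|^2\le G^2n$. Moreover,*
$$\mathbb E\sum_{\rm sweeps}\langle\Delta,g^{kl}\rangle\ge\frac{\theta^2D_1}{16}-O^*(\sqrt\kappa\,n).$$

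### 5.5 Proof of Theorem 3

The true-label potential $\Phi(f)=\sum_i\ell(f_i,z_i)$ starts at $n\log K$ and is nonnegative. Since $\nabla^2F\preceq I$,
$$\Phi(f+\eta g)\le\Phi(f)-\eta\langle\Delta,g\rangle+\tfrac12\eta^2\|g\|^2 .$$
Summing over the rounds gives
$$\mathbb E\sum_{\rm rounds}\langle\Delta,g\rangle\le\frac{n\log K}\eta+\frac{\eta JG^2n}2\le\frac{J\varepsilon n}3 .$$

Lemma 7 and Propositions 14 and 15, with our choice of $\Gamma$, now give
$$\begin{aligned}
\mathbb E\sum_{\rm rounds}\Big(-\sum_i\log\tilde q_{i,z_i}-\mathrm{OPT}\Big)
&\le\mathbb E\sum_{\rm rounds}\langle\Delta,c\rangle+\frac{4\log K}\nu D_1+\frac{J\varepsilon n}6+\mathrm{negl}\\
&\le\mathbb E\sum_{\rm rounds}\langle\Delta,g\rangle+\frac{J\varepsilon n}6+O^*(\sqrt\kappa\,n)\\
&\le\frac{2J\varepsilon n}3 .
\end{aligned}$$

To predict at a test instance, insert it at a uniformly random position among $n-1$ training instances. Convert the training labels by Lemma 5, and give the test instance a draw from $\mathcal N(0,\sigma_0^2I)$. Run Algorithm 1 and return the test row.

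Compare this with the ideal experiment in which all $n$ rows have exactly the laws $\mathcal N(e_{z_i},\sigma_0^2I)$. There the test position is independent of the input to Algorithm 1. Also, $\mathbb E\,\mathrm{OPT}\le n\inf_W\mathbb E\,\ell(Wx,z)$. The ideal excess risk is thus at most $2\varepsilon/3$.

The two experiments differ by at most $1/\sigma_0+\mathrm{negl}$ in total variation, and the loss is at most $\log(K/\nu)$. This adds less than $\varepsilon/3$, which proves (1) under (6).

Finally, take $h=\lceil4C_2/\alpha\rceil$. Then $n^{C_2/h}(hL)^{C_2h}=O_\alpha(n^{\alpha/2})$. Since $(1-\alpha/2)^{-1}\le1+\alpha$, the stated sample size implies (6). There are at most $n$ sweeps of at most $n+1$ steps, and each step takes polynomial time. ∎

## 6 Conclusion

For every reconstructible transition matrix, linear softmax models with arbitrary weights can be matched in polynomial time from almost linearly many weak labels. The argument uses the lower bound on the true-label loss but needs none on a weak-label loss.

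The result is theoretical: the exponents in $K$, $\rho$, and $1/\varepsilon$ are large, and we have run no experiments. The optimal dependence on these parameters remains open. So does an almost linear multiclass bound that is independent of $b$.

# Appendix

## A Gaussian Inequalities

Let $\gamma$ be a Gaussian law with covariance $\sigma^2I$. We use the following standard facts.

**(G1)** If $p\ge0$ is a locally Lipschitz density relative to $\gamma$, then
$$\mathrm{KL}(p\gamma\,\|\,\gamma)\le\frac{\sigma^2}2\int\|\nabla\log p\|^2\,p\,d\gamma$$
(Gross, 1975).

**(G2)** Every law $\mu$ has a coupling with $\gamma$ whose mean squared distance is at most $2\sigma^2\,\mathrm{KL}(\mu\,\|\,\gamma)$ (Talagrand, 1996).

**(G3)** Under $\gamma$, a $B$-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\sigma^2B^2)}$.

**(G4)** For symmetric $n\times n$ matrices $A_j$ and independent standard Gaussians $g_j$,
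$$\Pr\Big(\Big\|\sum_jg_jA_j\Big\|>t\Big)\le2n\exp\Big(-\frac{t^2}{2\|\sum_jA_j^2\|}\Big)$$
(Tropp, 2012).

## B Proofs Omitted from the Main Text

### B.1 Proposition 2

We may assume $\ell_{\rm W}\ge0$. Put $V(v)=\sum_y\ell_{\rm W}(v,y)$ and $t=\min_{y,z}T_{yz}$. Every conditional risk lies between $tV$ and $V$. Hence every minimizer satisfies $V(v)\le V(0)/t$, and all minimizers lie in one sublevel set of the risk for uniform $p$.

If this convex risk has a unique minimizer, its sublevel sets are bounded. But the logit vectors of positive probability vectors are unbounded. ∎

### B.2 Corollary 4

In part 1, the divergence equals the excess cross entropy.

In part 2, the support is finite, so scaling $W^*$ drives its risk to zero. Misclassifying by the largest entry of $\hat q(x)$ implies a loss of at least $\log2$.

In part 3, rounding changes each logit by at most $dB2^{-b}$, and the loss by at most twice as much. ∎

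### B.3 Lemma 5

Let $p_z$ and $p_0$ be the densities of $\mathcal N(e_z,\sigma_0^2I)$ and $\mathcal N(0,\sigma_0^2I)$. The signed density $\pi_y=\sum_zR_{zy}p_z$ has integral one, and $\sum_yT_{yz}\pi_y=p_z$.

On the cube $\|u\|_\infty\le\sigma_0^2/(4\rho)$,
$$\Big|\frac{p_z(u)}{p_0(u)}-1\Big|=\big|e^{(u_z-1/2)/\sigma_0^2}-1\big|\le\frac1\rho .$$
Thus $0\le\pi_y\le2p_0$ on the cube, and rejection sampling draws from its normalized restriction. The mass of $|\pi_y|$ outside the cube is at most $2K\rho\,e^{-\sigma_0^2/(128\rho^2)}$. This proves part 1.

For part 2, the precision-weighted mean of the desired draws has law $\mathcal N(e_z,\sigma_0^2I)$. Their conditional law given this mean is Gaussian and does not depend on $z$, so we can sample from it. ∎

### B.4 Lemma 7

Let $E=\#\{i:q_{i,z_i}<\nu\}$. We have $\langle\Delta,\mathbb 1[q<\nu]\rangle\ge E-K\nu n$ and $\langle q_i,-\log\tilde q_i\rangle\le H(q_i)+2\nu$. Therefore
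$$-\sum_i\log\tilde q_{i,z_i}\le\langle\Delta,c\rangle+\sum_iH(q_i)-E\log K+(2+K\log K)\nu n. \tag{8}$$
If some pair is uncertified, the claim follows from $H\le\log K$ and $\mathrm{OPT}\ge0$.

Otherwise, fix a certificate $(U,a)$ for each pair $(k,l)$. For $i\in U$, set
$$p_{il}=q_{il}-\frac{a_i}{q_{ik}+q_{il}}\ \ \text{if }z_i=k,\qquad p_{ik}=q_{ik}+\frac{a_i}{q_{ik}+q_{il}}\ \ \text{if }z_i=l .$$
Set the remaining entries outside column $z_i$ to zero, and choose $p_{i,z_i}$ so that row $i$ sums to one. Each correction has size at most $\nu^2/2$ and occurs only when both classes have probability at least $\nu$. Thus $p_i$ is a probability vector.

Equation (3) says that
$$\sum_{i:z_i=k}p_{il}x_i=\sum_{i:z_i=l}p_{ik}x_i .$$
Consequently, for every $W$ with rows $W_k$,
$$\sum_i\langle p_i-e_{z_i},Wx_i\rangle=\sum_i\sum_{l\ne z_i}p_{il}\langle W_l-W_{z_i},x_i\rangle=0 .$$
The Fenchel–Young inequality $F(v)\ge\langle p,v\rangle+H(p)$ now gives $\mathrm{OPT}\ge\sum_iH(p_i)$.

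Apart from at most $E+K^2\nu n$ indices, $\|p_i-q_i\|_\infty\le K\nu$. For $|s-t|\le1/2$, the values of $-t\log t$ and $-s\log s$ differ by at most $\sqrt{|s-t|}$. Hence
$$\mathrm{OPT}\ge\sum_iH(q_i)-(E+K^2\nu n)\log K-K\sqrt{K\nu}\,n .$$
Subtracting this from (8) leaves an error of at most $5K^3\sqrt\nu\,n=\varepsilon n/6$. ∎

### B.5 Lemma 8

Put $a=\sum_{t\ge0}(Pw)^tPr$. Then $a=Pa=Pr+Pwa$, so $P(r-(1-w)a)=0$, which is (3). The terms with $t\le h$ contribute at most $\nu^3/2$ to $\|a\|_\infty$. The rest contribute at most $2\|PwP\|^{h+1}\sqrt n\le\nu^3/2$. ∎

### B.6 Lemma 9

Let $\bar x_i$ be the coordinates of $x_i$ in a basis of the lattice $\mathbb Z^d\cap\operatorname{span}\{x_j:j\in U\}$. Put $V(U)=\det\sum_{i\in U}\bar x_i\bar x_i^{\mathsf T}$, with value one in rank zero. This is a positive integer that does not depend on the basis. The lattice has covolume at least one, so the Cauchy–Binet formula and Hadamard's inequality give $V(U)\le(nd4^b)^d$.

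Deleting $i$ without changing the rank multiplies $V$ by $1-(P_U)_{ii}$. If the rank drops, extend a basis of the smaller lattice to one of the larger. In this basis, the deletion divides $V$ by the square of a nonzero integer.

Thus $V$ never increases. Every trimming step either lowers the rank or multiplies $V$ by at most $e^{-\kappa}$, which gives the bound. ∎

### B.7 Lemma 10

Let $\delta_s$ be the increments of $\phi$, extended by zero outside $U_s$. Extend $\phi$ by $\phi_s=\phi_{s^-}+\delta_s$, which does not affect $\mathcal P\phi$. Each $\phi_s$ is a sum of at most $L$ increments. This gives part 1 and $\|\phi_s\|\le\sqrt L\|\phi\|$.

Let $Q_s$ project onto the vectors $v$ supported on $U_s$ with $\sum_iv_ix_i=0$. These subspaces decrease with $s$, and $P_{U_s}+Q_s$ is the coordinate projection onto $U_s$. Thus $E_s=Q_{s^-}-Q_s$ is an orthogonal projection. The intervals $(s^-,s]$ cover each time at most $L$ times, so
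$$\sum_sE_s\preceq LI,\qquad\sum_{s:\,i\in U_s}\|E_se_i\|^2\le L\kappa. \tag{9}$$
The second bound holds because $(Q_s)_{ii}$ stays in $[1-\kappa,1]$ while $i\in U_s$.

On $U_s$, the increment of $\mathcal P\phi$ equals
$$P_{U_s}\delta_s+E_s\phi_{s^-}, \tag{10}$$
with no second term at $s=0$. Expanding $\phi_{s^-}$ into increments and using (9),
$$\sum_s\|E_s\phi_{s^-}\|^2\le L\sum_{s'}\sum_s\|E_s\delta_{s'}\|^2\le L^2\|\phi\|^2 .$$
This proves part 2.

Coordinate $i$ of (10) has absolute value at most $\sqrt\kappa\|\delta_s\|+\|E_se_i\|\sqrt L\|\phi\|$. Part 3 follows from (9).

For part 4, let $\phi$ be supported on $j$. By (9) and (10), the times with $j\in U_s$ contribute norm at most $(1+L)\sqrt\kappa\|\phi\|$. At most $L$ times have $j\in U_{s^-}\setminus U_s$. At each of them, the increment is a restriction of $-P_{U_{s^-}}\phi_{s^-}$, whose squared norm is at most $\kappa L\|\phi\|^2$. All other increments vanish. ∎

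### B.8 Lemma 11

For two truncated inputs, put $X^t=v_t\psi^t-v_t'\psi'^t$. By (5) and Lemma 10(2),
$$\|X^t\|\le2\|v_t-v_t'\|+6\Lambda L\|X^{t-1}\|,\qquad X^{-1}=0 .$$
Hence $\|X^t\|\le O^*(1)\|Y-Y'\|$. Since $\phi^t-\phi'^t=\mathcal PX^t$, parts 2 and 3 of Lemma 10 give the two Lipschitz bounds.

Next consider an independent batch without truncation. The path $\psi^t$ is independent of $\xi_t$, whose coordinates are independent and centered with variance $O^*(1)$. Applying Lemma 10(4) to each index gives
$$\mathbb E\|\mathcal P(\xi_t\psi^t)\|^2\le\sum_j\operatorname{Var}(\xi_{t,j})\,9L^2\kappa\,|\psi^t|_j^2=O^*(\kappa n).$$
The noiseless chain $\phi^{\circ t}$ satisfies
$$\|\phi^t-\phi^{\circ t}\|\le\frac{6L}\nu\|\phi^{t-1}-\phi^{\circ,t-1}\|+\|\mathcal P(\xi_t\psi^t)\| ,$$
with no first term at $t=0$. Iteration proves the last claim.

For a main batch, truncation occurs with negligible probability, and truncated scores are always $O^*(\sqrt n)$. It therefore does not affect these bounds. ∎

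### B.9 Lemma 12

Condition on every batch except $Y^m$. Let $p(Y^m)$ be the probability of the realized sequence of actions. There are finitely many such sequences, and their probabilities are locally Lipschitz. By (G1) and the independence of the batches,
$$I(Y^m;\tau)\le I(Y^m;\text{actions}\mid\text{other batches})\le\frac{\sigma^2}2\,\mathbb E\|\nabla\log p\|^2 .$$

The gradient is a sum of martingale differences, one per step. Each is the gradient of the logarithm of the chosen weight, minus its conditional mean. Given the earlier actions, only the weights at level $m$ depend on $Y^m$. Therefore
$$\mathbb E\|\nabla\log p\|^2\le\mathbb E\sum_{\text{deletions at level }m}\|\nabla\log(\text{weight})\|^2. \tag{11}$$
For an action $(m,i,0)$, Lemma 11 bounds the summand by $O^*(\kappa)$.

For the other actions, fix $\varsigma$ and put
$$V=\tfrac12\varsigma\lambda P\tilde w^mP,\qquad E=e^VP,\qquad\omega_i=\|Ee_i\|^2 .$$
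The weights are $e^{-\lambda m\theta}\omega_i$. Write $\partial_j$ for the derivative in $\tilde w_j^m$, and put $p_j=Pe_j$. Duhamel's formula gives
$$\partial_jE=\frac{\varsigma\lambda}2\int_0^1e^{tV}p_jp_j^{\mathsf T}e^{(1-t)V}\,dt .$$
The function $t\mapsto\|e^{tV}p_j\|$ is log-convex. Hence the Frobenius norm satisfies
$$\|\partial_jE\|_F\le\frac\lambda2\|p_j\|\,\|e^Vp_j\|\le\frac\lambda2\sqrt{\kappa\omega_j}.$$
Omitting actions of weight zero, we obtain
$$\sum_{i,j}\frac{(\partial_j\omega_i)^2}{\omega_i}\le4\sum_j\|\partial_jE\|_F^2\le\lambda^2\kappa\sum_j\omega_j .$$
Given the level and the sign, the summand in (11) thus has mean at most $\lambda^2\kappa/\nu^2$. This proves the information bound.

To construct $\hat Y^m$, apply (G2) to the conditional law of $Y^m$ given $\tau$. The conditional law of $\hat Y^m$ is then the same Gaussian for every $\tau$. ∎

### B.10 Proposition 13

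Write $D_m=D_m^0+D_m^\pm$ according to whether $\varsigma=0$. Set $N^0=0$ and $\tilde w^0=0$. Let $\hat N^m$ and $\hat w^m$ be computed from $\hat Y^m$, using the tables $q$ and deletion sequences determined by $\tau$. We first prove two facts for all $m\ge1$.

*First fact.* Except with negligible probability, every action $(m,i,0)$ that is taken satisfies
$$N_i^m-N_i^{m-1}\ge\theta/2. \tag{12}$$
Indeed, a violating action has at most $e^{-\lambda\theta/2}$ times the weight of $(m-1,i,0)$, or of stopping if $m=1$.

*Second fact.*
$$\mathbb E\sum_{\rm sweeps}\langle\chi^m,\tilde w^m-\tilde w^{m-1}\rangle\ge\frac\theta2D_m^\pm-\mathrm{negl}. \tag{13}$$

To see this, fix a step and a sign $\varsigma=\pm1$, and take traces on the range of $P$. Put $V_m=\varsigma\lambda P\tilde w^mP$ and $\Pi=e^{V_m}/\operatorname{tr}e^{V_m}$. Given this level and sign, index $i$ has probability $\Pi_{ii}$.

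The eigenvalues of $\Pi$ have entropy at most $\log d$, so
$$\operatorname{tr}(\Pi V_m)\ge\log\operatorname{tr}e^{V_m}-\log d .$$
Also, $\operatorname{tr}(\Pi V_{m-1})\le\log\operatorname{tr}e^{V_{m-1}}$ for $m\ge2$, while $V_0=0$.

Let $p$ be the probability of this level and sign. Their total weight is at least $p$ times that of level $m-1$ with the same sign, or of stopping if $m=1$. Hence
$$\varsigma\sum_i\Pi_{ii}(\tilde w_i^m-\tilde w_i^{m-1})\ge\theta-\lambda^{-1}\log(d/p).$$
The right side is at least $\theta/2$ unless $p<de^{-\lambda\theta/2}$, in which case $p\log(d/p)$ is negligible. Multiplying by $p$ and summing over steps and signs proves (13).

Now let $m\ge2$. Given $\tau$, the scores $\hat N_i^m$ and $\hat N_i^{m-1}$ have the same law. By Lemma 11 and (G3), they differ by at most $\theta/4$ for all indices and sweeps, except with negligible probability.

Together with (12), this shows that each action $(m,i,0)$ forces
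$$|N_i^m-\hat N_i^m|+|N_i^{m-1}-\hat N_i^{m-1}|\ge\theta/4 .$$
An index is deleted at most once per sweep. Squaring, summing, and applying Lemmas 11 and 12, we find
$$D_m^0\le O^*(\kappa)(D_m+D_{m-1})+\mathrm{negl}.$$

Next, $\mathbb E[\hat w^{m'}\mid\tau]=w$ for every $m'\ge1$, and $\chi^m$ is determined by $\tau$. The Cauchy–Schwarz inequality and Lemma 12 give, for all $m,m'\ge1$,
$$\Big|\mathbb E\sum_{\rm sweeps}\langle\chi^m,\tilde w^{m'}-w\rangle\Big|=\Big|\mathbb E\sum_{\rm sweeps}\langle\chi^m,\tilde w^{m'}-\hat w^{m'}\rangle\Big|\le O^*(\sqrt\kappa)\sqrt{D_mD_{m'}}. \tag{14}$$
With (13), this yields $D_m^\pm\le O^*(\sqrt\kappa)(D_m+D_{m-1})+\mathrm{negl}$.

For large $C_1$, the two bounds give $D_m\le\frac13(D_m+D_{m-1})+\mathrm{negl}$, which is the claim. ∎

### B.11 Proposition 14

Since $D_1\le Sn\le n^2$ and $M=C_0L$, Proposition 13 shows that $D_M$ is negligible and $\sum_mD_m\le2D_1+\mathrm{negl}$.

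At a step where the total weight exceeds $e^{\lambda\theta}$, stopping has probability at most $e^{-\lambda\theta}$. Except with negligible probability, the final set $U$ of every sweep therefore satisfies
$$\max_{i\in U}N_i^M\le(M+1)\theta,\qquad\|P\tilde w^MP\|\le(M+1)\theta, \tag{15}$$
where $P=P_U$.

By Lemma 12 and Pinsker's inequality, the same statement holds when $Y^M$ is replaced by a batch independent of $\tau$. We work with that batch and discard further events of negligible probability, including truncation.

The Gaussian series $P\xi_1P$ has variance parameter at most $\sigma^2\kappa/\nu^2$. By (G4), its norm is at most $\theta$. Thus $\|PwP\|\le(M+2)\theta$, which gives the first condition in (4).

By (15), clipping does not affect the indices in $U$. At the final time $s_*$, we therefore have
$$\phi_{s_*}^t-(Pw)^tPr=\sum_{j=0}^t(Pw)^{t-j}P\big(\xi_j\psi_{s_*}^j\big).$$
Given $\tau$ and $\xi_0,\dots,\xi_{j-1}$, every coordinate of the $j$th term is a centered Gaussian. Its standard deviation is at most
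$$\frac\sigma\nu\cdot2\sqrt L\cdot\nu^{-h}\sqrt\kappa=O^*(\sqrt\kappa).$$
Hence the sum has supremum norm at most $\theta$. Lemma 10(1) now gives
$$\|(Pw)^tPr\|_\infty\le\sqrt L(M+1)\theta+\theta\le\frac{\nu^3}{2h+2}.$$

Condition (4) depends only on $\tau$, so it holds in all sweeps of the actual run except with negligible probability. By Lemmas 8 and 9, an uncertified pair then requires more than $\nu n/2$ deletions in addition to trimming. The expected number of such sweeps is at most $2\sum_mD_m/(\nu n)$. ∎

### B.12 Proposition 15

Condition on the run up to the end of the deletions in a sweep. The auxiliary batch is independent of this history, and $\mathcal B_t$ is independent of $\xi_t$. Thus
$$\mathbb E\langle v_t^\circ,u_t\rangle=\mathbb E\|\mathcal B_tv_t^\circ\|^2=\mathbb E\|\phi^t\|^2-\mathbb E\|\mathcal B_t\xi_t\|^2 .$$
Summing over $t$ and using Lemma 11,
$$\mathbb E\sum_t\langle v_t^\circ,u_t\rangle\ge\tfrac12\|N^\circ\|^2-O^*(\kappa n). \tag{16}$$

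Compare $N^1$ with $N^\circ$ through $\hat N^1$. Lemmas 11 and 12, with $D_1\le Sn$, give $\mathbb E\|N^1-N^\circ\|^2=O^*(\kappa n)$. By (12),
$$\frac{\theta^2}4D_1^0\le\mathbb E\sum_{\rm sweeps}\|N^1\|^2+\mathrm{negl}\le2\,\mathbb E\sum_{\rm sweeps}\|N^\circ\|^2+O^*(\kappa n).$$
By (13) and (14) with $m=m'=1$,
$$\mathbb E\sum_{\rm sweeps}\langle\chi^1,w\rangle\ge\frac\theta2D_1^\pm-O^*(\sqrt\kappa\,n).$$
These bounds, together with (7) and (16), prove the progress inequality.

For the norm bound, Lemma 10(2) gives $\|\mathcal B_t\|\le4L$. Consequently,
$$\big(\mathbb E\|\phi^t\|^2\big)^{1/2}\le\frac{4L\sqrt n}\nu+O^*(\sqrt{\kappa n})\le\frac{5L\sqrt n}\nu .$$
By (2) and (7),
$$\big(\mathbb E\|g^{kl}\|^2\big)^{1/2}\le\frac1\nu\Big(\frac{20(h+1)L^2}\nu+1\Big)\sqrt n\le\frac{41hL^2}{\nu^2}\sqrt n .$$
There are fewer than $K^2/2$ pairs, and $\|c\|\le2\log(K/\nu)\sqrt{Kn}$. Hence $\mathbb E\|g\|^2\le G^2n$. ∎
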